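\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\begin{frontmatter}

\title{Optimal Gauss-Markov approximation by pointwise minimization:
a short proof and a missing hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the theorem of Ascione, D'Onofrio, Kostal and Pirozzi on the best
Ornstein-Uhlenbeck type approximation of a linear stochastic differential
equation with stochastic drift. Its proof relies on an unstated continuity
property, and we show that the printed statement is false, even for the
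quadratic cost. Adding the single hypothesis that the mean derivative of the
running cost is continuous, we prove the whole conclusion by minimizing the mean
cost at each time. The proof needs no relaxed problem, weak compactness or first
variation, and three of the fourteen original assumptions are not used. We also
determine exactly when a minimizer exists under the original assumptions alone.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec.1}
Linear stochastic differential equations with a random input are common models
in applied probability. In neuronal modeling, for instance, the equation
\begin{equation}\label{sde}
dX(t)=[a(t)X(t)+z(t)]\,dt+\sigma\,dW(t),\qquad X(0)=x_0,
\end{equation}
describes a membrane potential driven by a random stimulus $z(t)$. Its solution
is a Gauss-Markov process when $z$ is deterministic, so one would like to know
which deterministic input is the best substitute for a random one.

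Ascione, D'Onofrio, Kostal and Pirozzi \cite{ADKP} turned this question into a
minimization problem over absolutely continuous functions. Their main result
\cite[Theorem 3.1]{ADKP} states that, under fourteen assumptions A1--A14, there
is exactly one minimizer, characterized by an Euler-Lagrange equation and a
transversality condition. They derive these two conditions by computing first
variations, and relax the problem to $L^p(0,T)\times\R$. They then solve the
relaxed problem by means of the theorems of Mazur and Banach-Alaoglu, and show
that its solution is continuous and finally absolutely continuous. We know of no
other proof. The later work \cite{AD} treats multiplicative noise by needle
variations and penalization, and shows in that setting that convexity makes the
Euler-Lagrange equation sufficient.

Here we use the fact that the cost does not involve the derivative of the
unknown function. We minimize the mean cost separately at each time, check that
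the resulting function is admissible, and integrate one inequality. The
principle is classical: it is the elementary half of the rule for interchanging
minimization and integration (see \cite[Theorem 14.60]{RW}, and \cite{R71,P} for
spaces of continuous functions). The use of the implicit function theorem to
check admissibility comes from \cite[Lemma 3.9]{ADKP}, and the treatment of the
endpoints from \cite[Lemma 3.11]{ADKP}. All these steps are proved below.

The statement itself needs a correction. \emph{Under A1--A14 alone the theorem
is false}: Subsection \ref{Sec.4.2} gives an example with quadratic cost and no
minimizer. The gap is in \cite[Lemma 3.8]{ADKP}, where a limit in time is taken
in the Euler-Lagrange equation on the strength of an assumption that concerns
only the space variable. We therefore add a hypothesis, A0, stating the
continuity which justifies that step. It holds for the power costs studied in
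\cite{ADKP}, and our proof uses only two consequences of it, both of which the
original proof also uses. The conclusion is unchanged, and Assumptions A4, A8
and A9 are no longer needed. The plan of the paper is the following:
\begin{itemize}
\item In Section \ref{Sec.2} we recall the minimization problem;
\item In Section \ref{Sec.3} we state and prove the theorem;
\item In Section \ref{Sec.4}, which is not needed for the proof, we verify A0
for power costs, give the counterexample, and find a necessary and sufficient
condition for existence under A1--A14 alone;
\item In Section \ref{Sec.5} we compare the two proofs.
\end{itemize}

\section{The linear equation and the approximation problem}\label{Sec.2}
Fix $T>0$. In Equation \eqref{sde}, let $W$ be a Brownian motion,
$a\in L^1(0,T)$, and $z$ an adapted process with paths in $L^1(0,T)$. Denote by
$X^f$ the solution obtained when $z$ is replaced by a deterministic
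$f\in L^1(0,T)$. With $A(t)=\int_0^ta(s)\,ds$, variation of constants gives
$X-X^f=Z-F$, where
\begin{equation}\label{ZF}
Z(t)=\int_0^te^{A(t)-A(s)}z(s)\,ds,\qquad F(t)=\int_0^te^{A(t)-A(s)}f(s)\,ds .
\end{equation}
The map $f\mapsto F$ is a bijection of $L^1(0,T)$ onto the admissible set
\[
\cA=\{F\in AC([0,T]):\ F(0)=0\},
\]
with inverse $f=F'-aF$. Choosing $X^f$ close to $X$ thus amounts to choosing
$F\in\cA$ close to $Z$.

As in \cite[Section 3]{ADKP}, from now on $Z$ may be any process with a.s.\
continuous paths. Given a Borel running cost $J(t,y,x)$ and a Borel final cost
$\Phi(y,x)$, both real-valued, the problem is to
\begin{equation}\label{prob}
\text{minimize}\quad
\cJ[F]=\E\left[\int_0^TJ(t,Z(t),F(t))\,dt+\Phi(Z(T),F(T))\right]
\quad\text{over }\cA .
\end{equation}

\section{Existence and characterization of the optimal approximation}
\label{Sec.3}
\subsection{The main result}\label{Sec.3.1}
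For $(t,x)\in R_T=[0,T]\times\R$ let us write
\begin{gather*}
g(t,x)=\E[J(t,Z(t),x)],\qquad G(t,x)=\E[\partial_xJ(t,Z(t),x)],\\
\varphi(x)=\E[\Phi(Z(T),x)].
\end{gather*}
In this notation the assumptions of \cite{ADKP}, with their original numbers,
are:
\begin{itemize}
\item[A1] $\cJ$ is finite at some element of $\cA$;
\item[A2] $J\ge0$ and $\Phi\ge0$;
\item[A3] $J(t,y,\cdot)$ is $C^1$ for all $(t,y)$;
\item[A4] For each compact $K\subset\R$ we have
$\sup_{x\in K}|\partial_xJ(t,y,x)|\le\Psi_K(t,y)$, where
$\int_0^T\E[\Psi_K(t,Z(t))]\,dt<\infty$;
\item[A5] $\Phi(y,\cdot)$ is $C^1$ for all $y$;
\item[A6] For each compact $K\subset\R$ we have
$\sup_{x\in K}|\partial_x\Phi(y,x)|\le\Theta_K(y)$, where
$\E[\Theta_K(Z(T))]<\infty$;
\item[A7] For each $t\in[0,T]$ the function $g(t,\cdot):\R\to\R$ is strictly
convex, decreasing near $-\infty$ and increasing near $+\infty$;
\item[A8] $g(t,x)\ge\alpha(h(t)+|x|^p)$ whenever $|x|>M$, for some $\alpha,M>0$,
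$p>1$ and $h\in L^1(0,T)$;
\item[A9] $\varphi$ is a proper map or a constant;
\item[A10] $\varphi$ is convex;
\item[A11] $g$ is $C^2$, with $\partial_x^2g>0$, outside a set $\cN\subset R_T$
whose projection on the time axis is finite;
\item[A12] There is a function $\xi$, defined and satisfying $G(t,\xi(t))=0$ for
all but finitely many $t$, such that
\[
\eta(t)=-\frac{\partial_t\partial_xg(t,\xi(t))}{\partial_x^2g(t,\xi(t))}
\quad\text{is in }L^1(0,T);
\]
\item[A13] $G(0,0)=0$;
\item[A14] $\E[\partial_x\Phi(Z(T),a^*)]=0$, where $a^*$ is the unique zero of
$G(T,\cdot)$.
\end{itemize}
The hypothesis that we add is:
\begin{itemize}
\item[A0] $G$ is finite and continuous on $R_T$.
\end{itemize}

\begin{thm}\label{main}
Assume A0 and A1--A14, of which A4, A8 and A9 may be omitted. Then Problem
\eqref{prob} has exactly one solution $F^*$, and $F^*$ is the only element of
$\cA$ that satisfies
\begin{equation}\label{EL}
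\E[\partial_xJ(t,Z(t),F^*(t))]=0\qquad\text{for all }t\in(0,T)
\end{equation}
and
\begin{equation}\label{TC}
\E[\partial_x\Phi(Z(T),F^*(T))]=0 .
\end{equation}
\end{thm}

By A7, for each $t\in[0,T]$ the function $g(t,\cdot)$ has exactly one minimum
point, which we call $m(t)$. We show that $F^*=m$ in three steps:
\begin{itemize}
\item In Subsection \ref{Sec.3.2} we identify $m(t)$ as the only zero of
$G(t,\cdot)$;
\item In Subsection \ref{Sec.3.3} we prove that $m\in\cA$;
\item In Subsection \ref{Sec.3.4} we compare $m$ with the other admissible
functions.
\end{itemize}
Throughout, $\cZ=\{0=t_0<t_1<\dots<t_n=T\}$ consists of $0$, $T$ and the
exceptional times in A11 and A12.

\subsection{Differentiation of the mean cost}\label{Sec.3.2}
The usual rule for differentiating under the expectation, based on A4, applies
only for almost every $t$. Since Equation \eqref{EL} concerns every $t$, we use
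instead the standard Baire argument for local boundedness.

\begin{lem}\label{lemdiff}
Under A0, A3 and A7 we have $\partial_xg=G$ on $R_T$. Consequently
\begin{equation}\label{zero}
G(t,x)=0\iff x=m(t),\qquad (t,x)\in R_T .
\end{equation}
\end{lem}
\begin{proof}
Fix $t$. The sets $C_k=\{x:\E|\partial_xJ(t,Z(t),x)|\le k\}$, $k\ge1$, are
closed by A3 and Fatou's lemma, and they cover $\R$ by A0. By Baire's theorem
the union $D$ of their interiors is dense. If $[u,v]\subset C_k$, Fubini's
theorem gives $g(t,v)-g(t,u)=\int_u^vG(t,x)\,dx$, so
$\partial_xg(t,\cdot)=G(t,\cdot)$ on $D$. Now take any $x$, and $u,v\in D$ with
$u<x<v$. By convexity, both one-sided derivatives of $g(t,\cdot)$ at $x$ lie
between $G(t,u)$ and $G(t,v)$. Letting $u,v\to x$ gives
$\partial_xg(t,x)=G(t,x)$. Finally, \eqref{zero} holds because the critical
points of a convex function are its minimum points.
\end{proof}

\subsection{Admissibility of the pointwise minimizer}\label{Sec.3.3}
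\begin{lem}\label{lemadm}
Under A0, A3, A7 and A11--A13 we have $m(t)=\int_0^t\eta(s)\,ds$ on $[0,T]$. In
particular $m\in\cA$.
\end{lem}
\begin{proof}
For $t\notin\cZ$, the point $m(t)$ is the only zero of $\partial_xg(t,\cdot)$.
By A11 and the implicit function theorem, $m$ is $C^1$ on each interval
$(t_{j-1},t_j)$, with
\begin{equation}\label{mprime}
m'(t)=-\frac{\partial_t\partial_xg(t,m(t))}{\partial_x^2g(t,m(t))}.
\end{equation}
On this interval $\xi=m$ by \eqref{zero}, so $m'=\eta$. As $\eta$ is integrable,
$m$ has finite limits at both ends of the interval. The graph of $m$ is the
closed set $\{G=0\}$, so these limits are $m(t_{j-1})$ and $m(t_j)$. Hence
\[
m(t)=m(t_{j-1})+\int_{t_{j-1}}^t\eta(s)\,ds,\qquad t\in[t_{j-1},t_j].
\]
Since $m(0)=0$ by A13 and \eqref{zero}, the claim follows by induction on $j$.
\end{proof}

\subsection{Optimality}\label{Sec.3.4}
By A2 and Tonelli's theorem,
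\begin{equation}\label{tonelli}
\cJ[F]=\int_0^Tg(t,F(t))\,dt+\varphi(F(T)).
\end{equation}
By A1, $\varphi$ is finite at some point. By A5, A6 and dominated convergence,
it is then finite and differentiable everywhere, with
$\varphi'(x)=\E[\partial_x\Phi(Z(T),x)]$. In view of A10, Equation \eqref{TC}
therefore says precisely that $F^*(T)$ minimizes $\varphi$.

\begin{lem}\label{lemopt}
Assume A1, A2, A5--A7 and A10. If $F^*\in\cA$ equals $m$ almost everywhere and
satisfies \eqref{TC}, then it is the unique solution of Problem \eqref{prob}.
\end{lem}
\begin{proof}
For every $F\in\cA$ we have
\[
g(t,F(t))\ge g(t,F^*(t))\ \text{ for a.e. }t,\qquad
\varphi(F(T))\ge\varphi(F^*(T)).
\]
Thus $\cJ[F]\ge\cJ[F^*]$ by \eqref{tonelli}, and $\cJ[F^*]<\infty$ by A1. If
$F\ne F^*$, these two continuous functions differ on an interval. The first
inequality is strict almost everywhere on it, so $\cJ[F]>\cJ[F^*]$.
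\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The function $m$ lies in $\cA$ by Lemma \ref{lemadm}. By \eqref{zero} it
satisfies \eqref{EL} and $m(T)=a^*$, so it satisfies \eqref{TC} by A14. By Lemma
\ref{lemopt} it is the unique solution of Problem \eqref{prob}. Any $F\in\cA$
that satisfies \eqref{EL} equals $m$ on $(0,T)$ by \eqref{zero}, and hence on
$[0,T]$ by continuity.
\end{proof}

\begin{rmk}\label{rmktacit}
We used A0 only to obtain two facts: $\partial_xg=G$ at every point, and the set
$\{G=0\}$ is closed. Theorem \ref{main} therefore remains true with these two
facts in place of A0, and then the Baire argument is not needed. Both are used
in the proof of \cite[Lemma 3.8]{ADKP}: the first to deduce from A7 that
$G(t,\cdot)$ is injective for every $t$, the second to let $t_n\to t_0$ in
$G(t_n,F^*(t_n))=0$. Our proof thus requires nothing that the original one does
not.
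\end{rmk}

\begin{rmk}
The inequality $\partial_x^2g>0$ was used only at the points $(t,m(t))$ with
$t\notin\cZ$. Hence the weaker form of A11 in \cite[Remark 3.10]{ADKP} is
covered as well.
\end{rmk}

\section{Examples and the role of Assumption A0}\label{Sec.4}
\subsection{Power costs}\label{Sec.4.1}
Let $J(t,y,x)=|x-y|^p$ with $p\ge2$, and let $Z$ be given by \eqref{ZF} with
$\int_0^T\E|z(t)|^p\,dt<\infty$. These conditions are among the hypotheses of
\cite[Proposition 3.12]{ADKP}, on which the applications in that paper rest.
Then
\[
\sup_{t\le T}|Z(t)|\le e^{\|a\|_{L^1}}\int_0^T|z(s)|\,ds ,
\]
and the right-hand side has a finite $p$-th moment by H\"older's inequality.
Since $Z$ has continuous paths, dominated convergence shows that
\[
G(t,x)=p\,\E\left[|x-Z(t)|^{p-2}(x-Z(t))\right]
\]
is finite and continuous. So A0 is no restriction in this setting.

\subsection{A quadratic cost without a minimizer}\label{Sec.4.2}
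Continuity of the paths does not imply continuity of the mean. The usual example
of this, a tall spike of small probability, gives the following.

\begin{prop}\label{counter}
Let $T=2$, $J(t,y,x)=(x-y)^2$ and $\Phi=0$. There is a process $Z$ of the form
\eqref{ZF}, with smooth paths, for which A1--A14 hold, Problem \eqref{prob} has
no solution, and Equation \eqref{EL} has no solution in $\cA$.
\end{prop}
\begin{proof}
Let $\psi$ be a smooth function on $\R$ with support in $(0,1)$ and
$\int\psi=1$, and put $\kappa=\int\psi^2$. Let $V$ be uniform on $(0,1)$ and
known at time $1$. It may be a function of $W(1)$ or, if the filtration allows,
independent of $W$. Set
\[
Z(t)=0\quad(0\le t\le1),\qquad
Z(t)=\frac{1}{\sqrt{t-1}}\,\psi\left(\frac{V}{\sqrt{t-1}}\right)\quad(1<t\le2).
\]
Each path vanishes on $[0,1+V^2]$ and is smooth on $(1,2]$, hence is smooth on
$[0,2]$. Thus \eqref{ZF} holds with $z=Z'-aZ$. For $1<t\le2$ a change of
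variable gives $\E[Z(t)]=1$ and $\E[Z(t)^2]=\kappa/\sqrt{t-1}$. Writing $c$ for
the indicator function of $(1,2]$, we obtain
\[
g(t,x)=(x-c(t))^2+v(t),\qquad G(t,x)=2(x-c(t)),
\]
where the variance $v(t)$ equals $0$ on $[0,1]$ and $\kappa/\sqrt{t-1}-1$ on
$(1,2]$.

Assumptions A2, A3, A5--A7, A9, A10, A13 and A14 are immediate. Since
$\int_0^2\E[Z(t)^2]\,dt=2\kappa$, A1 holds with $F=0$, and A4 holds with
$\Psi_K(t,y)=2|y|+2\max_{x\in K}|x|$. A8 follows from
$g(t,x)\ge\frac12(x^2-2)$. Finally, A11 holds with $\cN=\{1\}\times\R$, and A12
with $\xi=c$ and $\eta=0$.

However,
\[
\cJ[F]=\int_0^2(F(t)-c(t))^2\,dt+\int_0^2v(t)\,dt .
\]
The first integral tends to $0$ along the admissible functions
$F_k(t)=\min\{1,k(t-1)^+\}$, but it is positive for every continuous $F$. So the
infimum is not attained. Moreover \eqref{EL} forces $F^*=c$ on $(0,2)$, which is
impossible in $\cA$.
\end{proof}

\subsection{The problem under the original assumptions}\label{Sec.4.3}
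In the example $m$ jumps at an exceptional time. The next result shows that such
a jump, or a wrong limit at $0$ or $T$, is the only obstruction to existence. It
thus yields the existence and uniqueness asserted in \cite[Theorem 3.1]{ADKP} in
every case in which they are true.

\begin{prop}\label{exact}
Assume A1--A14, but not A0. For a function $F:[0,T]\to\R$ the following are
equivalent, and at most one function satisfies them:
\begin{itemize}
\item[(i)] $F$ solves Problem \eqref{prob};
\item[(ii)] $F$ is continuous, $F(0)=0$, $F=m$ outside $\cZ$, and $F$ satisfies
\eqref{TC};
\item[(iii)] $F\in\cA$, $G(t,F(t))=0$ for almost every $t$, and $F$ satisfies
\eqref{TC}.
\end{itemize}
\end{prop}
\begin{proof}
For almost every $t$, all the variables $\Psi_{[-k,k]}(t,Z(t))$, $k\ge1$, are
integrable. For such $t$ dominated convergence gives
$\partial_xg(t,\cdot)=G(t,\cdot)$, so the equivalence in \eqref{zero} holds. In
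particular $\xi=m$ almost everywhere. Formula \eqref{mprime} used only A7 and
A11, so $m$ is $C^1$ outside $\cZ$ and $m'=\eta$ almost everywhere.

A function as in (ii) is therefore continuous, and $C^1$ outside a finite set
with integrable derivative. Hence it lies in $\cA$, and (iii) follows. A
function as in (iii) equals $m$ almost everywhere, so Lemma \ref{lemopt} gives
(i), together with uniqueness.

Now assume (i); then $\cJ[F]<\infty$ by A1. Let $\chi$ be a smooth function with
$0\le\chi\le1$ and compact support in $(0,T)\setminus\cZ$. Then
$F+\chi(m-F)\in\cA$, and by convexity
\[
\cJ[F+\chi(m-F)]\le\cJ[F]-\int_0^T\chi(t)\,[g(t,F(t))-g(t,m(t))]\,dt .
\]
The integrand is continuous and non-negative, so it vanishes by the minimality
of $F$. As $\chi$ is arbitrary, $F=m$ outside $\cZ$.

Next fix $b\in\R$, and for $0<\varepsilon<T$ put
$F_\varepsilon(t)=F(t)+b\,(1-(T-t)/\varepsilon)^+$. These functions are
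admissible, and they and $F$ take values in one compact interval $K$. By A4 and
the mean value theorem,
\[
0\le\cJ[F_\varepsilon]-\cJ[F]\le
|b|\int_{T-\varepsilon}^T\E[\Psi_K(t,Z(t))]\,dt+\varphi(F(T)+b)-\varphi(F(T)).
\]
Letting $\varepsilon\to0$ shows that $F(T)$ minimizes $\varphi$, which is
\eqref{TC}. This proves (ii).
\end{proof}

\section{Concluding remarks}\label{Sec.5}
Both proofs end with the same function $m$. In \cite{ADKP} it is first obtained
as a weak limit in $L^p$ and then identified through the first variation. Here
it is defined at the start, so the necessary conditions and the relaxed problem
of \cite[Subsections 3.2 and 3.3]{ADKP} are replaced by the comparison in Lemma
\ref{lemopt}. The growth conditions A8 and A9 served only to bound minimizing
sequences, which is why they disappear. The one substantial question left is
whether $m$ is admissible. Assumptions A11 and A12 settle it between the
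exceptional times, and A0 settles it across them. Proposition \ref{counter}
shows that A0 cannot simply be dropped.

\begin{thebibliography}{9}

\bibitem{ADKP}
G.~Ascione, G.~D'Onofrio, L.~Kostal, E.~Pirozzi, An optimal Gauss-Markov
approximation for a process with stochastic drift and applications, Stochastic
Process. Appl. 130 (2020) 6481--6514. Statements are numbered as in
arXiv:1902.09488.

\bibitem{AD}
G.~Ascione, G.~D'Onofrio, Deterministic control of SDEs with stochastic drift
and multiplicative noise: a variational approach, Appl. Math. Optim. 88 (2023),
doi:10.1007/s00245-023-09978-0, arXiv:2110.04010.

\bibitem{RW}
R.~T. Rockafellar, R.~J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

\bibitem{R71}
R.~T. Rockafellar, Integrals which are convex functionals, II, Pacific J. Math.
39 (1971) 439--469.

\bibitem{P}
A.-P. Perkki\"o, Continuous essential selections and integral functionals,
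arXiv:1308.4787 (2013).

\end{thebibliography}

\end{document}
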